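# Multimodal Causal Representation Learning with Overcomplete Modalities: The Exact Number of Observed Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability guarantees for multimodal causal representation learning (CRL) under partial latent sharing ask each modality to have at least as many observed as latent variables. We determine how far this requirement can be lowered when only the concatenation of the modalities is injective and the latent width of each modality is known. For every sharing pattern, we give a counting rule that is *necessary and sufficient* for generic mixing functions to identify the latent block of every modality, whatever the latent distribution. The shared blocks and the sharing pattern are then identified too. When no modality's latent set lies inside another's, a violation of the rule defeats every mixing function, and we obtain the exact minimum number of observed variables. For $J$ latent variables and well-connected patterns it is $J+1$. Conditional independence of the modality-specific variables lowers it to $J$ under a mild condition. In one family with $M$ modalities, the requirement falls from $M^2$ to $2M+1$, or $2M$, and every shared variable is identified component-wise.

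## 1 Introduction

CRL tries to recover latent causal variables from their nonlinear mixtures. A learned representation can only be interpreted if it is identifiable, and multimodal data are a natural source of identifiability: each modality depends on some of the latent variables, and overlaps between modalities single out the shared ones.

Benhamza, Clausel and Tami (2026) study this setting with a partially shared latent structure. They replace bijective mixing functions by injective, proper, full-rank ones, which covers *undercomplete* modalities such as images. Many modalities are of the opposite kind. A blood panel or a short questionnaire returns a few numbers, each influenced by many factors. Such a modality is *overcomplete*. It cannot determine its latent block, and it need not determine even one shared variable.

We ask how few observed variables suffice, and answer with a construction and a matching lower bound. Undercompleteness is needed only for groups of modalities, and a surplus of one observed variable per group is enough. We also find what the conditional independence in Assumption A3 of Benhamza et al. contributes. Above the threshold it is not needed for block identification. At the threshold it can replace the missing surplus.

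## 2 Related Work

**Multimodal Identifiable CRL:** Existing guarantees differ in what a single modality must reveal.

(a) **Invertible Modalities:** Von Kügelgen et al. (2021), Lyu et al. (2022), Daunhawer et al. (2023), Yao et al. (2024) and Benhamza et al. (2026) identify shared blocks when each modality determines its latent variables. The same requirement appears in Morioka and Hyvärinen (2024), Sun et al. (2025) and Gao and Sick (2026). Li et al. (2026) pool a rank condition over neighboring modalities, but keep each modality's generator invertible.

(b) **Non-invertible Modalities:** Karakasis and Sidiropoulos (2023) only ask each view to determine the common factor. Hu and Schennach (2008) drop this too, using three conditionally independent measurements and injective integral operators. We make neither assumption.

**Sparse Mixing Functions:** The closest results invert only the joint map. Moran et al. (2022) use anchor features. Zheng et al. (2022) and Zheng and Zhang (2023) identify independent sources from a sparse Jacobian, and Zheng et al. (2026) extend this approach to the blocks cut out by intersecting latent supports. These works give sufficient conditions. Assumption (i) in Theorem 3.1 of Zheng and Zhang (2023) also constrains the *estimated* model, by excluding cancellations in its Jacobian. Here the absence of such cancellations is the conclusion. We prove it for dependent latent variables and find exactly when it fails.

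**Proof Techniques:** Algebraic independence as a notion of genericity comes from rigidity theory (Connelly, 2005), and the use of field derivations from differential algebra (Ax, 1971). Our elimination lemma adapts the method of Abel (1823). The partition formula of Sec. 5 is a Dilworth truncation (Edmonds, 1970).

## 3 Model Definition

**Generating process.** A *sharing pattern* is a family of nonempty sets $A_1,\dots,A_M$ with union $[J]=\{1,\dots,J\}$. The data follow

$$z_j=g_j(\mathrm{Pa}(z_j),\epsilon_j),\qquad x^{(m)}=f_m(z_{A_m})\in\mathbb R^{d_m},\quad d_m\ge1 .$$

The $f_m$ are smooth ($C^\infty$), and $z$ has a smooth positive density $p$ on $\mathbb R^J$. The mechanisms $g_j$ matter only through $p$. Every such $p$ is allowed, since conditional quantiles realize it on a complete DAG. We write $F=(f_1,\dots,f_M):\mathbb R^J\to\mathbb R^{D}$, where $D=\sum_m d_m$. Modality $m$ is *overcomplete* if $d_m<|A_m|$.

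An *estimated model* $(\hat J,\hat A,\hat F,\hat p)$ has the same form and produces the same law of $x$. We assume throughout:

- **C1 (Joint Embedding):** $F$ and $\hat F$ are injective and proper, and their Jacobians have full column rank.
- **C2 (Latent Widths):** $|\hat A_m|\le|A_m|$ for every $m$.

Both follow from the hypotheses of Benhamza et al., who impose C1 on each $f_m$ and $\hat f_m$ separately. In their setting $|A_m|$ and $|\hat A_m|$ both equal the rank of $x^{(m)}$ on the data manifold. Under C1, $\hat J=J$ and $\hat z=\hat F^{-1}(x)$ is a diffeomorphic function of $z$ (Lemma A.1).

**Example 1: Many factors, two readings per modality.** Let $M\ge4$. There are shared variables $c_1,\dots,c_M$ and specific variables $s_1,\dots,s_M$. Modality $m$ depends on $s_m$ and on every $c_j$ with $j\ne m$. Thus $J=2M$ and $|A_m|=M$, and undercompleteness requires $D\ge M^2$. We will use $d_1=3$ and $d_2=\dots=d_M=2$.

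## 4 Identifiability Theory

**Notations:** $S_m$ is the set of variables that occur only in modality $m$. For a set $T$ of modalities, let $A(T)=\bigcup_{m\in T}A_m$, $d(T)=\sum_{m\in T}d_m$, and

$$U(T)=\{j\in A(T):\ \text{every } l\notin T \text{ with } j\in A_l \text{ satisfies } A_l\supseteq A(T)\}.$$

The pattern is *non-nested* if $A_m\not\subseteq A_l$ whenever $m\neq l$. This holds, for instance, if every modality has a specific variable. In that case $U(T)$ is simply the set of variables that occur only within $T$.

### 4.1 Overview of the contributions

**Definition 4.1 (Identified Modality).** Modality $m$ is *identified* if every estimated model satisfies $\hat z_{\hat A_m}=h_m(z_{A_m})$ for a diffeomorphism $h_m$.

If all modalities are identified, Lemma A.1 gives three consequences. The variables shared by any subset of modalities are block-identified. A variable that forms such a block by itself is identified component-wise. The sharing pattern is identified up to relabeling.

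**Definition 4.2 (Generic Mixing).** Let $\tau_F(z)$ collect the Taylor coefficients of positive order of all the $f_m$ at the points $z_{A_m}$. A statement holds *for generic mixing* if there are nonzero real polynomials $P_z$, each in finitely many of these coefficients, such that it holds for every $F$ satisfying C1 for which

$$\{z:P_z(\tau_F(z))\neq0\}\ \text{ is dense in }\mathbb R^J. \tag{1}$$

Condition (1) is generic in the usual senses. Perturb any given $f_m$ by functions whose derivatives of all orders are bounded. At each rational $z$, the condition $P_z\neq0$ is open and dense in this Fréchet space, so (1) holds for a residual set of perturbations. It also holds almost surely for a random $F$ whose finite sets of Taylor coefficients at each point have a joint density. The estimated model is never assumed generic.

**Definition 4.3 (Deficient Set).** A nonempty set $T$ of overcomplete modalities is *deficient* if $d(T)\le|U(T)|$.

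**Theoretical contributions:** Whenever C1 can be satisfied, all modalities are identified for generic mixing if and only if there is no deficient set (Th. 4.1 and 4.2). Under conditional independence, a condition on single modalities replaces this rule (Th. 4.3).

**Sketch of the proofs.** A surplus of observed variables produces a linear relation between their differentials. We differentiate the identity between the two models with respect to the Taylor coefficients of one $f_m$, and use the relation to cancel the variation of the unknown change of variables. Arbitrary polynomials in $z_{A_m}$ are then expressed through functions that each omit an estimated variable. An elimination argument shows that this is impossible unless the blocks are aligned. For the lower bound, the observations of a deficient set can themselves serve as latent variables.

### 4.2 Block identification

**Theorem 4.1 (Identifiability with overcomplete modalities).** *Assume C1, C2 and:*

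- **H (Surplus):** *$d(T)>|U(T)|$ for every nonempty set $T$ of overcomplete modalities.*

*Then, for generic mixing and every latent density, all modalities are identified. One polynomial $P$, depending only on the pattern and the $d_m$, serves for every $z$ in (1).*

*For a non-nested pattern, even without H, the conclusion holds for each modality that belongs to no deficient set.*

**Example 2 (Example 1, continued).** We have $|U(T)|=|T|$ for $|T|\le M-2$, $|U(T)|=M$ for $|T|=M-1$, and $|U([M])|=2M$. So H holds with $D=2M+1$. For C1, take $x^{(m)}=(s_m,c_{m+1})$ with indices modulo $M$, append a zero to $x^{(1)}$, and add any perturbation with uniformly small Jacobian. Since $c_j$ is the only variable common to the modalities $m\neq j$, a generic perturbation identifies every $c_j$ component-wise.

**Intuition:** Fix the shared variables and let $s_m$ vary. Then $x^{(m)}$ traces a curve. A point of the plane cannot smoothly encode $M-1$ shared variables, but a curve can. The data hypersurface is filled by products of such curves, and generically this filling is unique.

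**Discussion on the assumptions:** The proof is in Appendix A. Because $P$ does not depend on $z$, a real-analytic $F$ satisfies (1) as soon as $P(\tau_F(z))\neq0$ at one point.

Genericity cannot be dropped. For two linear modalities, choose a basis of the intersection of their row spaces and extend it within each row space. The resulting latent coordinates give $|\hat A_m|\le d_m$, so an overcomplete modality is never identified. Thus the requirement $d_m\ge|A_m|$ cannot be lowered in a two-modality theorem that covers *all* mixing functions.

Some restriction such as C2 is also needed. Without one, for $F$ close to a generic linear map, the coordinates of an overcomplete modality can be declared latent, with all other modalities depending on everything.

### 4.3 A matching lower bound

**Theorem 4.2 (Deficient sets prevent identification).** *Suppose that $T$ is deficient and that C1 can be satisfied.*

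*(a) If the pattern is non-nested, then every model satisfying C1 has an estimated model with $|\hat A_m|=d_m<|A_m|$ for all $m\in T$.*

*(b) For any pattern, there are a matrix $L$ respecting the pattern and an $\varepsilon>0$ with the following property. Every $F$ with $\sup_z\|DF(z)-L\|<\varepsilon$ satisfies C1 and, for every $p$, has an estimated model with $|\hat A_m|<|A_m|$ for some $m\in T$.*

*In particular, H is necessary for generic identification of all modalities.*

**Discussion:** For non-nested patterns, the two theorems decide each modality separately: it is generically identified exactly when it lies in no deficient set. In Example 1, removing the third coordinate of $x^{(1)}$ makes $[M]$ deficient, and then no modality is identified. Even knowledge of the pattern does not help there. One may set $(\hat s_m,\hat c_{m+1})=x^{(m)}$ and keep $\hat A_m=A_m$.

### 4.4 Identification without surplus

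The models built in Th. 4.2 may contain causal edges between specific variables of different modalities. Assumption A3 of Benhamza et al. excludes such edges, as well as edges from specific to shared variables. We use only the resulting conditional independence.

**Theorem 4.3 (Conditional independence replaces the surplus).** *Let $M\ge2$ and fix $p$. Assume C1, C2 and:*

- **C3 (Conditional Independence):** *The estimated specific blocks $\hat z_{\hat S_1},\dots,\hat z_{\hat S_M}$ are nonempty and mutually independent given the estimated shared variables.*
- **H′ (One Spare Coordinate):** *$d_m>|S_m|$ for every overcomplete modality $m$.*

*Then, for generic mixing, all modalities are identified. The polynomials in (1) may depend on $p$.*

**Discussion on the assumptions:** The theorem allows $D=J$, where the data fill $\mathbb R^D$ and their support carries no information. No smaller $D$ is compatible with C1.

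C1 already forces $d_m\ge|S_m|$, and equality cannot be allowed in general. Suppose the true model satisfies C3, $d_m=|S_m|$, and some $j\in A_m$ lies in two other modalities. Replace $z_{S_m}$ by $x^{(m)}$, as in the proof of Th. 4.2(a), and delete $j$ from $A_m$. This preserves C1–C3 and changes the block of modality $m$.

## 5 Consequences for the Learning Framework

### 5.1 The number of observed variables

For a partition $\mathcal P$ of the modalities, let $\mathrm{cr}(\mathcal P)$ count the latent variables that occur in at least two parts.

**Corollary 5.1 (Optimal budget).** *Let the pattern be non-nested, with each modality containing a shared variable. The least $D$ for which some $(d_m)$ admits C1 and generic identification of all modalities is*

$$D^*=J+\max_{\mathcal P}\big(|\mathcal P|-\mathrm{cr}(\mathcal P)\big).$$

*If C3 is imposed on both models, and one can pick a distinct shared variable in each modality, the least $D$ is $J$.*

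Hence $D^*\ge J+1$, with equality exactly when every partition into $t$ parts is crossed by at least $t-1$ variables. Equality holds, for example, if the variables shared by exactly two modalities connect all modalities. Example 1 gives the following comparison.

| Guarantee | Observed variables |
|---|---|
| Benhamza et al. (2026) | at least $M^2$ |
| Th. 4.1, arbitrary latent dependence | $2M+1$, optimal |
| Th. 4.3, conditional independence | $2M$, optimal |

### 5.2 Autoencoder structure

An overcomplete $f_m$ has no smooth left inverse, so modality-specific encoders cannot reach these bounds. Our results instead support one joint encoder followed by modality-specific decoders, where decoder $m$ reads at most $|A_m|$ latent coordinates. Under the hypotheses of Th. 4.1, any exact fit satisfying C1 selects the true sharing pattern.

## 6 Conclusion

For generic mixing, undercompleteness of each modality can be replaced by an exact counting rule on groups of modalities. Under conditional independence, as many observed as latent variables can suffice. The results concern noiseless population distributions and known latent widths, and our proof gives no explicit order for the polynomials in (1). Specific variables are recovered only up to mixing with the shared variables of their modality, which C1–C3 always permit.

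## References

- N. H. Abel (1823). Méthode générale pour trouver des fonctions d'une seule quantité variable lorsqu'une propriété de ces fonctions est exprimée par une équation entre deux variables. *Œuvres complètes*, vol. I.
- J. Ax (1971). On Schanuel's conjectures. *Annals of Mathematics* 93.
- M. Benhamza, M. Clausel, M. Tami (2026). Identifiable multimodal causal representation learning under partial latent sharing. arXiv:2605.19135.
- R. Connelly (2005). Generic global rigidity. *Discrete & Computational Geometry* 33.
- I. Daunhawer et al. (2023). Identifiability results for multimodal contrastive learning. *ICLR*.
- J. Edmonds (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.
- S. Gao, B. Sick (2026). Visibility patterns as a source of identifiability in causal representation learning. arXiv:2612.37461.
- Y. Hu, S. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.
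- P. Karakasis, N. Sidiropoulos (2023). Revisiting deep generalized canonical correlation analysis. *IEEE Transactions on Signal Processing*.
- J. von Kügelgen et al. (2021). Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*.
- S. Lang (2002). *Algebra*, 3rd ed. Springer.
- Y. Li et al. (2026). Multimodal LLMs under pairwise modalities. arXiv:2605.21059.
- Q. Lyu, X. Fu, W. Wang, S. Lu (2022). Understanding latent correlation-based multiview learning and self-supervision: an identifiability perspective. *ICLR*.
- G. Moran, D. Sridhar, Y. Wang, D. Blei (2022). Identifiable deep generative models via sparse decoding. *TMLR*.
- H. Morioka, A. Hyvärinen (2024). Causal representation learning made identifiable by grouping of observational variables. *ICML*.
- Y. Sun et al. (2025). Causal representation learning from multimodal biomedical observations. *ICLR*.
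- D. Yao et al. (2024). Multi-view causal representation learning with partial observability. *ICLR*.
- Y. Zheng, I. Ng, K. Zhang (2022). On the identifiability of nonlinear ICA: sparsity and beyond. *NeurIPS*.
- Y. Zheng, K. Zhang (2023). Generalizing nonlinear ICA beyond structural sparsity. *NeurIPS*.
- Y. Zheng, Z. Li, S. Fan, A. G. Wilson, K. Zhang (2026). Diverse dictionary learning. arXiv:2604.17568.

## Appendix A: Proofs

### A.1 Reduction to a pointwise statement

Write $z=\psi(\hat z)$ for the map $F^{-1}\circ\hat F$, and $\partial_i=\partial/\partial\hat z_i$. At a given point $\hat z$, set

$$N(A)=\{i:\partial_i\psi_A(\hat z)\ne0\}.$$

Call modality $m$ *aligned* at $\hat z$ if $N(A_m)\subseteq\hat A_m$. This is a closed condition on $\hat z$. Let $\langle dz_A\rangle$ denote the span of the covectors $dz_j$, $j\in A$.

**Lemma A.1.** *We have $\hat J=J$, the map $\psi$ is a diffeomorphism, and*

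$$f_m(\psi_{A_m}(\hat z))=\hat f_m(\hat z_{\hat A_m}),\qquad \hat p=(p\circ\psi)\,|\det D\psi|. \tag{2}$$

*Where $m$ is aligned, $\langle dz_{A_m}\rangle=\langle d\hat z_{\hat A_m}\rangle$. If $m$ is aligned everywhere, then $z_{A_m}$ and $\hat z_{\hat A_m}$ are related by a diffeomorphism. If all modalities are aligned everywhere, the same holds for every intersection of the $A_m$, and the two patterns agree up to relabeling.*

*Proof.* By properness and positivity, the support of $x$ equals both $F(\mathbb R^J)$ and $\hat F(\mathbb R^{\hat J})$. Both maps are embeddings by C1, which gives the first claim.

We always have $\langle dz_A\rangle\subseteq\langle d\hat z_{N(A)}\rangle$, so $|N(A)|\ge|A|$. Alignment and C2 therefore force equality of the two spans.

If $\langle dz_A\rangle=\langle d\hat z_{\hat A}\rangle$ everywhere, then $z_A$ depends only on $\hat z_{\hat A}$ and conversely. The two induced maps are smooth inverses. Equality of spans passes to intersections. Finally, the sizes of all intersections determine the pattern up to relabeling, by inclusion–exclusion. ∎

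### A.2 Algebraic tools

A *row* $a$ is a scalar coordinate of some modality. We write $f_a$ for its mixing function and $A_a$ for the latent set of its modality. The *pattern matrix* $\Pi$ is the $D\times J$ matrix with a separate indeterminate at $(a,j)$ for $j\in A_a$, and zeros elsewhere.

Let $\Bbbk$ be a field containing $\mathbb R$. We use formal series without constant term, $f_a\in\Bbbk[[w_{A_a}]]$ and $\psi\in\Bbbk[[y]]^J$. They stand for Taylor series in centered true coordinates $w$ and centered estimated coordinates $y$. Write $f_{a,j}=\partial f_a/\partial w_j$. The derivations $\partial_i=\partial/\partial y_i$ extend to commuting derivations of the fraction field $\mathbb F$ of $\Bbbk[[y]]$. Call $f=(f_a)$ *free* if its coefficients are algebraically independent over $\mathbb R$.

**Lemma A.2 (Elimination).** *Let $I\subseteq[J]$ be nonempty, and let $V=\sum_r\mu_r\ker\partial_{i_r}\subseteq\mathbb F$ be a finite sum with $\mu_r\in\mathbb F$ and $i_r\in I$. Let $u\in\mathbb F$ satisfy $\partial_iu\ne0$ for all $i\in I$, and let $q\in\mathbb F[X]$ be nonzero. Then $q(n)u^n\in V$ for only finitely many integers $n\ge1$.*

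*Proof.* We first construct a product $\mathcal D$ of operators $\partial_i-\nu$, with $i\in I$ and $\nu\in\mathbb F$, that annihilates $V$.

Choose a summand $\mu\ker\partial_i$ with $\mu\ne0$ and apply $\partial_i-(\partial_i\mu)/\mu$. This kills the chosen summand. Each other summand of index $i$ is mapped into one summand of index $i$. Each summand of index $k\ne i$ is mapped into a sum of two summands of index $k$, because $\partial_i$ preserves $\ker\partial_k$. Repeating this removes the index $i$ without introducing a new index. Treating the indices in turn gives $\mathcal D$.

Next, with $\partial_i$ acting on the coefficients of $q$,

$$(\partial_i-\nu)\big(q(n)u^n\big)=\tilde q(n)u^n,\qquad \tilde q=\frac{\partial_iu}{u}Xq+\partial_iq-\nu q .$$

Here $\deg\tilde q=\deg q+1$. Hence $\mathcal D(q(n)u^n)=q^*(n)u^n$ for a nonzero polynomial $q^*$, which has finitely many roots. ∎

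**Lemma A.3 (Variation).** *Let $f$ be free, let $a_0$ be a row, and let $\theta\in\Bbbk^J$ be supported on $A_{a_0}$. Put $u=\theta\cdot\psi$. For each $n\ge1$ there is an $\mathbb R$-linear derivation $\delta$ of $\Bbbk$ whose coefficientwise action on series satisfies*

$$\delta(f_a\circ\psi)=\mathbf 1_{a=a_0}u^n+\sum_j(f_{a,j}\circ\psi)\,\delta\psi_j\quad\text{for all rows }a. \tag{3}$$

*This action is a derivation of $\Bbbk[[y]]$ and commutes with every $\partial_i$.*

*Proof.* In characteristic zero, arbitrary values on a transcendence basis extend to a derivation of the field (Lang, 2002, Ch. VIII, §5). Extend the coefficients of $f$ to a transcendence basis of $\Bbbk$ over $\mathbb R$. Prescribe $\delta f_{a_0}=(\theta\cdot w)^n$ and $\delta f_a=0$ for $a\neq a_0$. The Leibniz rule, applied to each monomial of $f_a$, gives (3). The last statement is checked coefficient by coefficient. ∎

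**Lemma A.4 (Finitely many coefficients suffice).** *Consider a possibly infinite system of real polynomial equations and conditions "$\neq0$" in the coefficients $t$ of $f$ and further unknowns $v$. Suppose it has no solution with $f$ free in any field $\Bbbk\supseteq\mathbb R$. Then some nonzero $P\in\mathbb R[t]$ vanishes at every real solution.*

*Proof.* Replace each condition $q\ne0$ by $v'q=1$, with a new unknown $v'$. The equations generate the unit ideal of $\mathbb R(t)[v]$. Otherwise the quotient by a maximal ideal containing them would be a field with a free solution. Write $1$ as a finite combination of the equations, and take $P$ to be a common denominator. ∎

### A.3 Two rigidity statements

For $K\subseteq[J]$, a *$K$-circuit* is a minimal set of rows of $\Pi$ that are linearly dependent once the columns in $K$ are deleted. If $d(T)>|A(T)\setminus K|$, the rows of $T$ contain a $K$-circuit.

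A smooth function *uses* $i$ near $\hat z$ if there is no neighborhood of $\hat z$ on which its $i$-th partial derivative vanishes identically.

**Proposition A.5 (Redundant observations).** *There is a nonzero polynomial $P$, depending only on the pattern and the $d_m$, with the following property. If $\psi$ is a diffeomorphism and $P(\tau_F(\psi(\hat z)))\neq0$, then:*

*(i) every minor that is nonzero in $\Pi$ is nonzero in $DF(\psi(\hat z))$;*

*(ii) for every $K$, every $K$-circuit $R$ and every $a_0\in R$, at least one of the functions $f_a\circ\psi$ $(a\in R)$ and $\psi_j$ $(j\in K)$ uses all indices of $N(A_{a_0})$ near $\hat z$.*

*Proof.* Suppose (ii) fails. Choose for each listed function an index in $N(A_{a_0})$ that it does not use, and let $I$ be the set of chosen indices. The centered Taylor series then satisfy

$$\partial_{i(a)}(f_a\circ\psi)=0\ \ (a\in R),\qquad \partial_{i(j)}\psi_j=0\ \ (j\in K),\qquad \partial_i\psi_{k(i)}(0)\ne0\ \ (i\in I), \tag{4}$$

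for some $k(i)\in A_{a_0}$. This is a polynomial system in the coefficients of $f$ and $\psi$, and there are finitely many systems of this form. By Lemma A.4, it suffices to show that none has a solution with $f$ free. We then take $P$ to be the product of the resulting polynomials and of the nonzero minors of $\Pi$.

Assume a free solution exists. Consider the matrix $(f_{a,j}\circ\psi)_{a\in R,\,j\notin K}$ over $\mathbb F$. Its rows are dependent, because it is a specialization of the corresponding submatrix of $\Pi$. The rows other than $a_0$ are independent, because $R$ is minimal and the constant terms of the nonzero entries are algebraically independent. So there are $\lambda_a\in\mathbb F$ with $\lambda_{a_0}=1$ and

$$\sum_{a\in R}\lambda_a\,(f_{a,j}\circ\psi)=0\qquad(j\notin K).$$

Choose $\theta$ supported on $A_{a_0}$ so that $u=\theta\cdot\psi$ has $\partial_iu(0)\ne0$ for all $i\in I$. By (4), this excludes only finitely many proper subspaces.

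For each $n\geq1$, take $\delta$ from Lemma A.3, multiply (3) by $\lambda_a$, and sum over $a\in R$:

$$u^n=\sum_{a\in R}\lambda_a\,\delta(f_a\circ\psi)-\sum_{j\in K}\Big(\sum_{a\in R}\lambda_a\,(f_{a,j}\circ\psi)\Big)\delta\psi_j .$$

By (4), $\delta(f_a\circ\psi)\in\ker\partial_{i(a)}$ and $\delta\psi_j\in\ker\partial_{i(j)}$. Their multipliers do not depend on $n$. This contradicts Lemma A.2 with $q=1$. ∎

**Proposition A.6 (Conditional independence).** *Suppose $\Pi$ has rank $J$, and fix $p$ and $z$. There is a nonzero polynomial $Q_z$ with the following property. Let $Q_z(\tau_F(z))\neq0$, let $\psi$ be a diffeomorphism with $\psi(\hat z)=z$, and let $\alpha\ne\beta$. Assume that each $f_a\circ\psi$ is annihilated by $\partial_\alpha$ or by $\partial_\beta$, and that*

$$\partial_\alpha\partial_\beta\log\big((p\circ\psi)|\det D\psi|\big)=0 .$$

*Then, at $\hat z$, no $N(A_m)$ contains both $\alpha$ and $\beta$.*

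*Proof.* Let $\eta\in\mathbb R[[w]]$ be the Taylor series of $\log p$ at $z$. For a formal $\psi$ with $\det D\psi(0)\ne0$, put

$$\Lambda=\eta\circ\psi+\log\big(\det D\psi/\det D\psi(0)\big).$$

The coefficients of $\Lambda$ are real polynomials in those of $\psi$ and in one further unknown, $1/\det D\psi(0)$. So a counterexample solves one of finitely many polynomial systems. Each states that $\psi$ has invertible linear part, that each $f_a\circ\psi$ is annihilated by a specified one of $\partial_\alpha,\partial_\beta$, that $\partial_\alpha\partial_\beta\Lambda=0$, and that specified entries of $\partial_\alpha\psi_{A_m}(0)$ and $\partial_\beta\psi_{A_m}(0)$ are nonzero. By Lemma A.4, it suffices to rule out free solutions.

Take a row $a_0$ of modality $m$. Extend it to a set $B$ of $J$ rows with $Df_B(0)$ invertible. Put $G=(Df_B\circ\psi)^{-1}$, and let $v$ be the column of $G$ indexed by $a_0$. Since $\nabla f_{a_0}(0)\cdot v(0)=1$, we have $v_{A_m}(0)\ne0$. Avoiding three proper subspaces, choose $\theta$ supported on $A_m$ such that, with $u=\theta\cdot\psi$,

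$$\theta\cdot v\ne0,\qquad\partial_\alpha u\ne0,\qquad\partial_\beta u\ne0 .$$

For each $n\ge1$, take $\delta$ from Lemma A.3. Solving (3) on the rows of $B$ gives

$$\delta\psi=G\gamma-vu^n,\qquad\gamma=\delta(f_B\circ\psi).$$

Define the first-order operator

$$\mathcal L(\xi)=(\nabla\eta\circ\psi)\cdot\xi+\operatorname{tr}\big((D\psi)^{-1}D\xi\big).$$

As $\delta\eta=0$, Jacobi's formula gives $\delta\Lambda=\mathcal L(\delta\psi)-\kappa$ for a constant $\kappa\in\Bbbk$. Since $Du=\theta^{\top}D\psi$, we obtain

$$\Big(\mathcal L(v)+n\,\frac{\theta\cdot v}{u}\Big)u^n=\mathcal L(vu^n)=\mathcal L(G\gamma)-\delta\Lambda-\kappa. \tag{5}$$

The term $\mathcal L(G\gamma)$ is a combination of the $\gamma_b$ and their first derivatives, with multipliers independent of $n$. Each of these series is annihilated by the derivation specified for row $b$. Moreover $\partial_\alpha\partial_\beta\,\delta\Lambda=0$, so no monomial of $\delta\Lambda+\kappa$ contains both $y_\alpha$ and $y_\beta$. Thus $\delta\Lambda+\kappa\in\ker\partial_\alpha+\ker\partial_\beta$.

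For all $n$, the right side of (5) therefore lies in one fixed space $V$ as in Lemma A.2, with $I=\{\alpha,\beta\}$. The left side is $q(n)u^n$ with $q\ne0$, because $\theta\cdot v\neq0$. This is a contradiction. ∎

### A.4 Proof of Theorem 4.1

Take $P$ from Proposition A.5, assume (1), and fix an estimated model. For each $m$, the set on which $m$ is aligned is closed, so its boundary is nowhere dense. Call $\hat z$ *good* if it lies on none of these boundaries and $P(\tau_F(\psi(\hat z)))\ne0$. Good points are dense, so by Lemma A.1 it suffices to prove alignment at them.

Fix a good point, and let $T_0$ be the set of modalities that are not aligned there. All other modalities are aligned on a neighborhood of the point. Suppose $T_0\neq\emptyset$.

**Step 1: every member of $T_0$ is overcomplete.** If $d_m\ge|A_m|$, then $Df_m$ has full column rank by Proposition A.5(i). For $i\notin\hat A_m$, (2) gives $Df_m\,\partial_i\psi_{A_m}=0$. Hence $m$ is aligned.

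**Step 2: choice of a group.** For $m\in T_0$, let $E(m)=\{l\notin T_0:A_m\subseteq A_l\}$. Let $E$ be minimal under inclusion among these sets, and put

$$T=\{m\in T_0:E(m)=E\},\qquad K=\bigcup_{l\notin T_0\cup E}A_l .$$

We claim that $A(T)\setminus K\subseteq U(T)$. Let $j\in A(T)\setminus K$, and let $l\notin T$ contain $j$. Since $j\notin K$, every aligned modality containing $j$ belongs to $E$. If $l\in T_0$, this gives $E(l)\subseteq E$. Minimality then puts $l$ in $T$, which is false. So $l$ is aligned, $l\in E$, and $A_l\supseteq A(T)$. This proves the claim.

**Step 3: $T$ is deficient.** Otherwise $d(T)>|U(T)|\ge|A(T)\setminus K|$, and the rows of $T$ contain a $K$-circuit $R$. Choose $a_0\in R$ whose modality $m$ has the largest $|A_m|$. Proposition A.5(ii) leaves two cases.

*Case 1: some $\psi_j$ with $j\in K$ uses all of $N(A_m)$.* We have $j\in A_l$ for some $l\notin T_0\cup E$. As $l$ is aligned near the point, $N(A_m)\subseteq\hat A_l$. Therefore

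$$\langle dz_{A_m}\rangle\subseteq\langle d\hat z_{\hat A_l}\rangle=\langle dz_{A_l}\rangle .$$

So $A_m\subseteq A_l$ and $l\in E(m)=E$, a contradiction.

*Case 2: some $f_a\circ\psi$ with $a\in R$ uses all of $N(A_m)$.* Let $l\in T$ be the modality of $a$. By (2), $N(A_m)\subseteq\hat A_l$. By C2 and the choice of $m$,

$$|A_m|\le|N(A_m)|\le|\hat A_l|\le|A_l|\le|A_m| .$$

Hence $\langle dz_{A_m}\rangle=\langle d\hat z_{\hat A_l}\rangle$, and this span contains $df_a$. By Proposition A.5(i), $df_a$ has a nonzero coefficient on every $dz_j$ with $j\in A_l$. So $A_l\subseteq A_m$, and the two sets coincide because their sizes agree. Then $N(A_l)\subseteq\hat A_l$, contradicting $l\in T_0$.

Thus $T$ is deficient. Under H this is impossible, so $T_0=\emptyset$.

If the pattern is non-nested, every $E(m)$ is empty and $T=T_0$. So $T_0$ is empty or deficient, whether or not H holds. A modality in no deficient set is therefore aligned at every good point. ∎

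### A.5 Proof of Theorem 4.2

In each part we construct a diffeomorphism $h$ of $\mathbb R^J$, and set $\hat z=h(z)$ and $\hat F=F\circ h^{-1}$. This preserves the law of $x$, condition C1, and the smoothness and positivity of the density. The sets $\hat A_m$ will cover $[J]$ because $\hat F$ is an immersion.

**(a)** Put $U=U(T)$. The variables $z_U$ occur only in the modalities of $T$. With the other variables fixed, C1 makes $z_U\mapsto(x^{(m)})_{m\in T}$ an injective proper immersion. So $d(T)\ge|U|$, and deficiency gives equality. The image is then open and closed in $\mathbb R^{d(T)}$, so the map is a diffeomorphism.

Let $h$ replace $z_U$ by $(x^{(m)})_{m\in T}$ and keep the other coordinates. It is bijective with invertible Jacobian, hence a diffeomorphism. Each $m\in T$ now reads exactly $d_m$ latent coordinates, and the other modalities are unchanged.

**(b)** Replace $T$ by a minimal deficient subset. We first show that its rows can be matched to distinct elements of $U(T)$, each row $a$ to an element of $A_a$.

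If not, Hall's theorem gives a nonempty $T'\subseteq T$ with $d(T')>|A(T')\cap U(T)|$. Since $T$ is deficient, $T''=T\setminus T'$ is nonempty. The definition of $U$ gives $U(T)\setminus A(T')\subseteq U(T'')$. Consequently

$$d(T'')=d(T)-d(T')<|U(T)\setminus A(T')|\le|U(T'')|,$$

which contradicts minimality.

Let $\hat A_m$ be the set matched to the rows of $m\in T$, and let $B\subseteq U(T)$ be the union of these sets. Choose a matrix $L$ respecting the pattern that has full column rank and an invertible submatrix on the rows of $T$ and the columns $B$. Each requirement defines a nonempty Zariski-open set, so both can be met.

Let $h$ replace $z_B$ by $(x^{(m)})_{m\in T}$ according to the matching. For small $\varepsilon$, we have $\|F(z)-F(z')\|\ge(\sigma_{\min}(L)-\varepsilon)\|z-z'\|$, which gives C1. Also $Dh$ is uniformly close to a fixed invertible matrix, so $h$ is a global diffeomorphism by the contraction principle.

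The map $h$ changes only the coordinates in $B$, and their new values depend only on $z_{A(T)}$. The same is therefore true of $h^{-1}$. For $l\notin T$, either $A_l\cap B=\emptyset$ or $A_l\supseteq A(T)$. In both cases $z_{A_l}$ is a function of $\hat z_{A_l}$, and we keep $\hat A_l=A_l$. For $m\in T$ we have $|\hat A_m|=d_m<|A_m|$.

Finally, for any choice of polynomials $P_z$, some of these maps $F$ satisfy (1), by the remark after Definition 4.2. So generic identification fails. ∎

### A.6 Proof of Theorem 4.3

By C1, $\Pi$ has rank $J$. Take $P_z=PQ_z$ from Propositions A.5 and A.6, assume (1), and fix an estimated model.

**Step 1: estimated specific variables move only true specific variables.** Let $m\ne l$, $\alpha\in\hat S_m$ and $\beta\in\hat S_l$. No estimated modality contains both indices, and C3 gives $\partial_\alpha\partial_\beta\log\hat p=0$. By (2), Proposition A.6 applies.

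Since $\hat F$ is an immersion and only $\hat f_m$ depends on $\hat z_\alpha$, we have $\partial_\alpha\hat f_m\ne0$ everywhere. Hence $\alpha\in N(A_m)$ everywhere. The proposition then gives $\partial_\beta\psi_{A_m}=0$ on a dense set, and so everywhere. Applying this to all ordered pairs of modalities yields

$$\partial_\alpha\psi_j\equiv0\qquad\text{for all }m,\ \alpha\in\hat S_m,\ j\notin S_m. \tag{6}$$

**Step 2: alignment.** Work at a point where $P\neq0$. A modality that is not overcomplete is aligned there, as in Step 1 of A.4.

Let $m$ be overcomplete, pick $\alpha\in\hat S_m$, and put $K=A_m\setminus S_m$. By H′, the rows of $m$ contain a $K$-circuit. By Proposition A.5(ii), either a coordinate of $\hat f_m$ or some $\psi_j$ with $j\in K$ uses all of $N(A_m)$. The second case contradicts (6), since $\alpha\in N(A_m)$. The first gives $N(A_m)\subseteq\hat A_m$.

All modalities are thus aligned on a dense set, hence everywhere. ∎

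### A.7 Proof of Corollary 5.1

We first show that H is equivalent to

$$d(T)\ge|U(T)|+1\qquad\text{for every nonempty }T\subseteq[M]. \tag{7}$$

Clearly (7) implies H. Conversely, assume H, and let $T_o$ be the overcomplete part of $T$. If $T_o\ne\emptyset$, then (7) follows from $U(T)\subseteq U(T_o)\cup A(T\setminus T_o)$. If $T_o=\emptyset$, then $d(T)\ge\sum_{m\in T}|A_m|>|U(T)|$, because a shared variable of a member of $T$ is either counted twice or lies outside $U(T)$.

Condition (7) also makes C1 satisfiable. Given a nonempty set $W$ of latent variables, let $T$ consist of the modalities that meet $W$. Then $W\subseteq U(T)$, so $d(T)\ge|W|$. By Hall's theorem, each latent variable can be assigned its own row, which gives an injective linear $F$.

By Th. 4.1 and 4.2, $D^*$ is therefore the minimum of $\sum_md_m$ over integer solutions of (7). Summing (7) over a partition gives

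$$D\ge\sum_{T\in\mathcal P}\big(|U(T)|+1\big)=J-\mathrm{cr}(\mathcal P)+|\mathcal P|. \tag{8}$$

Take a coordinatewise minimal solution of (7), and call $T$ *tight* if (7) is an equality. By minimality, each modality lies in a tight set. We have $U(T\cap T')=U(T)\cap U(T')$ and $U(T\cup T')\supseteq U(T)\cup U(T')$. So, for intersecting tight sets,

$$d(T\cup T')+d(T\cap T')=|U(T)|+|U(T')|+2\le|U(T\cup T')|+|U(T\cap T')|+2 .$$

With (7), this shows that $T\cup T'$ is tight. The maximal tight sets therefore form a partition, and (8) is an equality for it. This proves the formula.

For the last statement, assign each shared variable to one modality containing it, so that every modality receives at least one. Let $d_m$ be $|S_m|$ plus the number of variables assigned to $m$. Then $D=J$, H′ holds, and a permutation of the coordinates satisfies C1. Th. 4.3 gives generic identification, and C1 excludes $D<J$. ∎
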